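\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\bf A short proof of a corrected controllability theorem for time-varying lumped semilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Henr\'{\i}quez and Pinaud asserts that a uniformly controllable linear system remains approximately controllable under a locally Lipschitz perturbation whose growth is matched to the controllability Gramian. We give a proof of a few lines, assuming that the control matrix is bounded in mean square at the final time. The original argument uses this assumption tacitly, and we show that the statement is false if it is simply omitted. We also show that it can be replaced by a joint integrability condition on the control matrix and the perturbation.
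\end{abstract}

\bigskip\noindent
\textbf{MSC 2020 subject classification}: 93B05, 93C10 (Primary); 93C15 (Secondary).\\
\textbf{Keywords}: Approximate controllability; semilinear ordinary differential equations; controllability Gramian.

\section{Introduction}

A classical question of control theory asks when the semilinear system
\begin{equation}\label{nl}
x'(t)=A(t)x(t)+f(t,x(t))+B(t)u(t),\quad 0\le t\le T,
\end{equation}
where $x(t)\in\R^n$ and $u(t)\in\R^m$, inherits the controllability of its linear part
\begin{equation}\label{lin}
x'(t)=A(t)x(t)+B(t)u(t),\quad 0\le t\le T.
\end{equation}
Lukes \cite{Lu} treated bounded perturbations and Dauer \cite{Da} sublinear ones, both by fixed point methods. For approximate controllability there is a more direct device: leave the system uncontrolled until shortly before $T$, and then steer as if $f$ were absent. Wang \cite{Wa} and Bashirov and Ghahramanlou \cite{BG} use it for bounded $f$. Khapalov \cite{Kh} uses controls of short duration for a heat equation with an unbounded nonlinearity.

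The work closest to ours is that of Henr\'{\i}quez and Pinaud \cite{HP}, who adapt Wang's device to \eqref{nl}. Their Theorem 3.3 asserts that \eqref{nl} is approximately controllable if \eqref{lin} is uniformly controllable, $A$ is bounded, and conditions (C1)--(C5), recalled below, hold. We know of no proof other than theirs, which steers with a regularized inverse of the Gramian and must then estimate the resulting error.

The aim of this note is a simpler proof. We keep the short final interval, but use on it the minimum energy control of Kalman, Ho and Narendra \cite{KHN}. The linear part of the trajectory then reaches the target exactly, and the norm of the state itself satisfies the inequality in (C5). One application of (C5) ends the proof, and $A$ need not be bounded.

The statement in \cite{HP} needs one correction. It allows an unbounded $B\in L^r$, and \emph{in that generality it is false}, for every finite $r\ge2$ (Example \ref{ex:counter}). We therefore make explicit a bound on $B$ that the argument in \cite{HP} already uses (Remark \ref{rem}). This bound is automatic when $B$ is bounded near $T$. In Theorem \ref{thm:Lr} we replace it by the assumption that $r>2$ and the weight $m_f$ in (C4) lies in $L^\sigma$ with $2/r+1/\sigma\le1$. The counterexample covers all pairs with $2/r+1/\sigma>1$, so that only $(r,\sigma)=(2,\infty)$ is left undecided.

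We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$, and $M^*$ for the transpose of $M$.

Section 2 fixes the setting and proves the two standard facts that we need. Section 3 contains the controllability results. The main one, Theorem \ref{thm:main}, reads as follows.

\begin{theorem}
Let $A$ be integrable, let \eqref{lin} be uniformly controllable on $[0,T]$, and let (C1)--(C5) hold. If $\int_{T-\omega}^T\|B(s)\|^2ds=O(\omega)$ as $\omega\to0$, then \eqref{nl} is approximately controllable on $[0,T]$.
\end{theorem}

\section{Preliminaries}

The setting is that of \cite{HP}. Fix conjugate exponents $p,q\in[1,\infty]$. The admissible controls are the functions in $L^p([0,T],\R^m)$. The matrix function $A$ is integrable, and $B\in L^r$ for some $r\ge\max\{p,q\}$. In particular $r\ge2$, and $Bu$ is integrable for every admissible $u$. Let $\Phi(t,s)$ be the transition matrix of $x'=A(t)x$, and fix $N$ with $\|\Phi(t,s)\|\le N$ for all $s,t\in[0,T]$.

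\begin{definition}
We call \eqref{lin} \emph{uniformly controllable} on $[0,T]$ if, whenever $0\le t_0<t_1\le T$, any state at time $t_0$ can be steered to any state at time $t_1$ by an admissible control.
\end{definition}

For $0<\omega\le T$ put
\[
G_\omega(s)=\Phi(T-\omega,s)B(s),\qquad W_\omega=\int_{T-\omega}^TG_\omega(s)G_\omega(s)^*\,ds,
\]
and let $\beta(\omega)$ be the least eigenvalue of the Gramian $W_\omega$. In \cite{HP}, $W_\omega$ and $\beta(\omega)$ are written $M_{T-\omega}$ and $\beta_{T-\omega}(\omega)$. We also set
\[
b(\omega)=\int_{T-\omega}^T\|B(s)\|^2\,ds,\qquad \kappa(\omega)=\frac{N^2b(\omega)}{\beta(\omega)}.
\]

\begin{lemma}
If \eqref{lin} is uniformly controllable, then $\beta(\omega)>0$ and $\kappa(\omega)\ge1$.
\end{lemma}

\begin{proof}
If $\xi^*W_\omega\xi=0$, then $\xi^*G_\omega=0$ a.e.\ on $[T-\omega,T]$, so $\xi$ is orthogonal to every vector $\int_{T-\omega}^TG_\omega u\,ds$. By controllability these vectors fill $\R^n$, so $\xi=0$. Hence $0<\beta(\omega)\le\|W_\omega\|\le N^2b(\omega)$.
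\end{proof}

The first four conditions on $f\colon[0,T]\times\R^n\to\R^n$ are the following.
\begin{itemize}
\item[\textbf{(C1)}] For every $x$, the map $f(\cdot,x)$ is integrable.
\item[\textbf{(C2)}] For every $t$, the map $f(t,\cdot)$ is continuous.
\item[\textbf{(C3)}] On each ball of $\R^n$, the map $f(t,\cdot)$ has a Lipschitz constant that is an integrable function of $t$.
\item[\textbf{(C4)}] $\|f(t,x)\|\le m_f(t)\Omega(\|x\|)$ for all $t$ and $x$, where $m_f\ge0$ is integrable, $\Omega\colon[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $\phi(s)=\int_0^sd\xi/\Omega(\xi)$ maps $[0,\infty)$ onto itself.
\end{itemize}
By (C4), $\Omega>0$ on $(0,\infty)$ and $\phi(s)\to\infty$ as $s\to\infty$.

\begin{lemma}
Under (C1)--(C4), for each $x_0\in\R^n$ and each admissible $u$, system \eqref{nl} has exactly one absolutely continuous solution on $[0,T]$ with $x(0)=x_0$.
\end{lemma}

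\begin{proof}
By (C1)--(C3) and Carath\'eodory's theorem \cite[Section I.5]{Ha}, there is a unique maximal solution, and it is defined on all of $[0,T]$ if it is bounded. We bound it by Bihari's argument \cite{Bi}. Variation of constants gives, for some $c>0$,
\[
\|x(t)\|\le\eta(t):=c+N\int_0^tm_f(s)\Omega(\|x(s)\|)\,ds.
\]
Then $(\phi\circ\eta)'=\eta'/\Omega(\eta)\le Nm_f$ a.e. Thus $\phi\circ\eta$ is bounded, and so is $\eta$.
\end{proof}

\section{Approximate controllability of nonlinear systems}

\begin{definition}
We call \eqref{nl} \emph{approximately controllable} on $[0,T]$ if, for each initial state $x_0$, the final states $x(T)$ produced by admissible controls are dense in $\R^n$.
\end{definition}

The last hypothesis of \cite{HP} ties the growth of $f$ to the Gramian.
\begin{itemize}
\item[\textbf{(C5)}] Whenever $C_1\ge0$, $C_\omega\to0$ as $\omega\to0$, and continuous functions $\alpha_\omega\colon[0,\omega]\to[0,\infty)$ satisfy
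\begin{equation}\label{C5}
\alpha_\omega(t)\le C_\omega+C_1\frac{\omega}{\beta(\omega)}+N\int_0^tm_f(s+T-\omega)\Omega(\alpha_\omega(s))\,ds
\end{equation}
on $[0,\omega]$, one has $\int_0^\omega m_f(s+T-\omega)\Omega(\alpha_\omega(s))\,ds\to0$ as $\omega\to0$.
\end{itemize}
We first show that these hypotheses do not suffice when $B$ is unbounded.

\begin{example}\label{ex:counter}
Let $r<\infty$, and let $\sigma\ge1$ satisfy $2/r+1/\sigma>1$; the value $\sigma=1$ always does. Choose $\delta$ and $\gamma$ with $1-1/\sigma<\delta<2\gamma<2/r$. For $r=2$ and $\sigma=1$, one can take $\delta=\gamma=1/4$. Let $T=1$, $n=2$, $m=1$, $A=0$, and
\[
B(t)=(1-t)^{-\gamma}\begin{pmatrix}1\\(1-t)^\delta\end{pmatrix},\qquad
f(t,x)=\begin{pmatrix}0\\-\delta(1-t)^{\delta-1}x_1\end{pmatrix},
\]
both defined as zero at $t=1$. Then $B\in L^r$, and (C1)--(C4) hold with $\Omega(\xi)=1+\xi$ and $m_f(t)=\delta(1-t)^{\delta-1}\in L^\sigma$. The two entries of $B$ are linearly independent on every interval. Hence $u\mapsto\int_{t_0}^{t_1}Bu\,ds$ is onto $\R^2$ whenever $t_0<t_1$, and \eqref{lin} is uniformly controllable.

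To check (C5), rescale the integral defining $W_\omega$ to get $W_\omega=\omega^{1-2\gamma}DW_1D$ with $D=\operatorname{diag}(1,\omega^\delta)$. Thus $\omega/\beta(\omega)\le\omega^{2\gamma-2\delta}/\beta(1)$. If $\alpha_\omega$ satisfies \eqref{C5}, Gronwall's inequality gives
\[
1+\alpha_\omega(t)\le e^N\bigl(1+|C_\omega|+C_1\omega^{2\gamma-2\delta}/\beta(1)\bigr).
\]
Since $\int_{1-\omega}^1m_f\,ds=\omega^\delta$, the integral in the conclusion of (C5) is $O(\omega^\delta+\omega^{2\gamma-\delta})$, which tends to zero.

So every hypothesis of \cite[Theorem 3.3]{HP} holds. However, for any control, the absolutely continuous function $x_2(t)-(1-t)^\delta x_1(t)$ has derivative zero a.e. Therefore $x_2(1)=x_2(0)-x_1(0)$. The reachable states lie on a line, and \eqref{nl} is not approximately controllable.
\end{example}

The following condition excludes this behavior.
\begin{itemize}
\item[\textbf{(C6)}] There is a constant $L$ such that $b(\omega)\le L\omega$ for $0<\omega\le T$.
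\end{itemize}
It holds if $B$ is essentially bounded near $T$. In particular it is no restriction when $B$ is continuous, or when $p\in\{1,\infty\}$, since then $r=\infty$.

\begin{theorem}\label{thm:main}
If \eqref{lin} is uniformly controllable on $[0,T]$ and (C1)--(C6) hold, then \eqref{nl} is approximately controllable on $[0,T]$.
\end{theorem}

\begin{proof}
Fix $x_0,z\in\R^n$, and let $y$ solve \eqref{nl} with $y(0)=x_0$ and zero control. Given $0<\omega\le T$, put $a=T-\omega$ and $v=\Phi(a,T)z-y(a)$, and take
\[
u=0\ \text{ on }[0,a),\qquad u=G_\omega^*W_\omega^{-1}v\ \text{ on }[a,T].
\]
This control is admissible because $B\in L^p$. Its trajectory $x$ from $x_0$ equals $y$ on $[0,a]$, and on $[a,T]$ it satisfies
\[
x(t)=\psi(t)+\int_a^t\Phi(t,s)f(s,x(s))\,ds,\qquad
\psi(t)=\Phi(t,a)\Bigl(y(a)+\int_a^tG_\omega u\,ds\Bigr).
\]
Since $\int_a^TG_\omega u\,ds=v$, we have $\psi(T)=z$. Since $\int_a^T\|u\|^2ds=v^*W_\omega^{-1}v\le\|v\|^2/\beta(\omega)$, the Cauchy--Schwarz inequality gives $\|\int_a^tG_\omega u\,ds\|\le\|v\|\sqrt{\kappa(\omega)}$. As $\kappa\ge1$, it follows that $\|\psi(t)\|\le K\sqrt{\kappa(\omega)}$, where $K=N(2\|y\|_\infty+N\|z\|)$ does not depend on $\omega$. Hence, by (C4),
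\begin{align}
\|x(t)\|&\le K\sqrt{\kappa(\omega)}+N\int_a^tm_f(s)\Omega(\|x(s)\|)\,ds,\quad a\le t\le T,\label{size}\\
\|x(T)-z\|&\le N\int_a^Tm_f(s)\Omega(\|x(s)\|)\,ds.\label{error}
\end{align}
By (C6), $\sqrt{\kappa(\omega)}\le\kappa(\omega)\le N^2L\omega/\beta(\omega)$. So \eqref{size} shows that $\alpha_\omega(t)=\|x(a+t)\|$ satisfies \eqref{C5} with $C_\omega=0$ and $C_1=KN^2L$. By (C5), the right side of \eqref{error} tends to zero as $\omega\to0$.
\end{proof}

\begin{remark}\label{rem}
Condition (C6) is implicit in \cite{HP}. In the notation of that paper, its estimate (3.2) comes from bounding $\|\Phi(\tau)M(\tau)-\Phi(t)M(t)\|$ by a multiple of $\tau-t$, and its estimate (3.10) applies this on $[T-\omega,T]$ with a constant independent of $\omega$. At $t=0$ this bound says that $\|W_\omega\|=O(\omega)$. That is equivalent to (C6), because $b(\omega)/(nN^2)\le\|W_\omega\|\le N^2b(\omega)$.

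The exact inverse also closes a gap. The control in \cite{HP} has $(\omega I+W_\omega)^{-1}$ in place of $W_\omega^{-1}$, which leaves a multiple of $\omega/\beta(\omega)$ in the final error bound \cite[(3.16)]{HP}. The last step there needs this term to tend to zero, whereas under (C6) it is bounded away from zero. No such term appears in \eqref{error}.
\end{remark}

The remaining results are supplements to Theorem \ref{thm:main} for systems that may violate (C6). They rest on \eqref{size} and \eqref{error}, which were derived without (C5) or (C6). Write $\mu(\omega)=\int_{T-\omega}^Tm_f(s)\,ds$.

\begin{proposition}\label{prop}
Let \eqref{lin} be uniformly controllable on $[0,T]$ and let (C1)--(C4) hold. If
\begin{equation}\label{crit}
\liminf_{\omega\to0}\,\mu(\omega)\,\Omega\bigl(C\sqrt{\kappa(\omega)}\bigr)=0\quad\text{for every }C>0,
\end{equation}
then \eqref{nl} is approximately controllable on $[0,T]$.
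\end{proposition}

\begin{proof}
We keep the notation of the previous proof. Given $0<\varepsilon<1$, choose $\omega$ so that $\rho=(K+1)\sqrt{\kappa(\omega)}$ satisfies $N\mu(\omega)\Omega(\rho)<\varepsilon$. By \eqref{size}, $\|x(a)\|<\rho$. At a first time $t\in(a,T]$ with $\|x(t)\|=\rho$, the same inequality would give $\rho<K\sqrt{\kappa(\omega)}+1\le\rho$. So $\|x\|<\rho$ on $[a,T]$, and \eqref{error} yields $\|x(T)-z\|<\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:Lr}
Let \eqref{lin} be uniformly controllable on $[0,T]$ and let (C1)--(C5) hold. If $B\in L^r$ and $m_f\in L^\sigma$, where $2<r\le\infty$ and $2/r+1/\sigma\le1$, then \eqref{nl} is approximately controllable on $[0,T]$.
\end{theorem}

\begin{proof}
We verify \eqref{crit} for a given $C>0$. Fix $C_1>0$. Condition (C5), applied to the constant functions $\alpha_\omega=C_1\omega/\beta(\omega)$, gives $\mu(\omega)\Omega(\alpha_\omega)\to0$. Put $h(\omega)=C^2N^2b(\omega)/(C_1\omega)$. Then
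\[
C\sqrt{\kappa(\omega)}=\sqrt{\alpha_\omega h(\omega)}\le\max\{\alpha_\omega,h(\omega)\},
\]
so it suffices to prove that $\liminf_{\omega\to0}\mu(\omega)\Omega(h(\omega))=0$.

Suppose instead that $\mu\,\Omega(h)\ge c>0$ on some interval $(0,\omega_0]$. Since $\mu(\omega)\to0$, we get $h(\omega)\to\infty$ as $\omega\to0$. This forces $r<\infty$, and hence $\sigma>1$. The function $h$ is positive and locally absolutely continuous on $(0,T]$, and $-h'(s)\le h(s)/s$ a.e.\ because $sh(s)$ is nondecreasing. Thus, for $0<\omega<\omega_0$,
\[
\phi(h(\omega))-\phi(h(\omega_0))=\int_\omega^{\omega_0}\frac{-h'(s)}{\Omega(h(s))}\,ds\le\frac1c\int_0^Th(s)\,\frac{\mu(s)}{s}\,ds.
\]
The averaging operator $g\mapsto s^{-1}\int_0^sg$ maps $L^k(0,T)$ into itself for $1<k\le\infty$; for finite $k$ this is Hardy's inequality \cite[Theorem 327]{HLP}. So $h\in L^{r/2}$ and $\mu(s)/s\in L^\sigma$, and the right side is finite by H\"older's inequality. The left side tends to infinity as $\omega\to0$, a contradiction.
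\end{proof}

This argument also works under (C6), where $h$ is bounded. Hence Theorems \ref{thm:main} and \ref{thm:Lr} remain true if (C5) is assumed for just one constant $C_1>0$.

\begin{example}
We close with the double integrator studied in \cite[Example 3.4]{HP}. Here
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad
W_\omega=\begin{pmatrix}\omega^3/3&-\omega^2/2\\-\omega^2/2&\omega\end{pmatrix}.
\]
We have $\beta(\omega)\ge\det W_\omega/\operatorname{tr}W_\omega=\omega^3/(12+4\omega^2)$, so $\kappa(\omega)=O(\omega^{-2})$. Let $f\colon\R^2\to\R^2$ be locally Lipschitz with $\|f(x)\|\le c(1+\|x\|)^\theta$, where $0<\theta<1$. With $m_f=c$ and $\Omega(\xi)=(1+\xi)^\theta$, the quantity in \eqref{crit} is $O(\omega^{1-\theta})$, and Proposition \ref{prop} gives approximate controllability. The range treated in \cite{HP} is $\theta<1/2$, while the range $\theta<1$ also follows from Dauer's theorem \cite{Da}. The conclusion fails for $\theta=1$, since $f(x)=-Ax$ keeps $x_1$ constant.
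\end{example}

\end{document}
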